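# Stable laws and the limits of measure-symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We disprove Vitale's conjecture that Steiner symmetrizations can make any integrable distribution asymptotically spherically symmetric. The counterexamples are planar and can have a finite moment of any prescribed order below two. We then measure asymmetry by the largest $L^p$ displacement that one further symmetrization can cause. For planar random vectors of $L^p$ norm at most one, $1\le p\le 2$, the worst case after at most $N$ optimally chosen steps has exact order $(2-p)+N^{-1/2}$. For $p=2$ this order holds in every fixed dimension $d\ge2$. We also give a polynomial lower bound on the worst-case number of steps for smooth log-concave densities.

## 1. Introduction

Vitale [15] extended Steiner symmetrization to random vectors with finite mean: the mass on each line of a given direction is translated until its barycenter lies on the orthogonal hyperplane. He showed that suitable iterations round every uniform distribution on a convex body and every nondegenerate Gaussian distribution. His Conjecture 1 asserts that, in general, some sequence of directions, and indeed almost every sequence, produces asymptotic spherical symmetry. As a possible tool he proved that each step reduces the second moment.

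Here we ask how far these results can be taken. Section 2 gives planar distributions of infinite variance for which *no* sequence works, so both forms of the conjecture fail. Section 3 shows that, in every dimension $d\ge2$, the rate supplied by the second-moment identity cannot be improved for the quantity it controls. In the plane it also finds the exact cost of having only a moment of order $p<2$. Section 4 shows that log-concave densities, the natural common extension of Vitale's two cases, can require a number of steps polynomial in the inverse accuracy. All the lower bounds hold for every choice of directions. We do not decide the conjecture for infinite variance in dimensions $d\ge3$.

## 2. Distributions that cannot be rounded

### 2.1. Background

Throughout, $d\ge2$, $|x|$ is the Euclidean norm on $\mathbb R^d$, a prime denotes transposition, and $\|X\|_p=(E|X|^p)^{1/p}$. For a unit vector $u$, let $\Pi=I-uu'$. The symmetrization of an integrable random vector $X$ in the direction $u$ is

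$$X_u=X-u\,E[u'X\mid \Pi X].$$

Directions $u_1,u_2,\dots$ generate the iterates $X^{(0)}=X$ and $X^{(n)}=(X^{(n-1)})_{u_n}$. The directions may be chosen with full knowledge of the distribution of $X$. When $\|X\|_2<\infty$, Proposition 1 of [15] states that

$$\|X\|_2^2-\|X_u\|_2^2=\|X-X_u\|_2^2. \tag{1}$$

For convex bodies much is known. Independent uniform directions give convergence to a ball [11], and Klartag [9] showed that $Cd^4\log^2(1/\varepsilon)$ suitable steps achieve relative accuracy $\varepsilon$. Lower bounds appear in [3]. Arbitrary sequences need not converge ([2], [4]), which already refutes Conjecture 2 of [15], but they do converge up to rotations [14]. None of this work settles Conjecture 1.

We use two measures of asymmetry. The first is the bounded Lipschitz distance to spherical symmetry,

$$\rho(X)=\inf_Y\ \sup_\phi\ |E\phi(X)-E\phi(Y)|.$$

Here $Y$ ranges over spherically symmetric random vectors, and $\phi$ over 1-Lipschitz functions with $|\phi|\le1$. We read "asymptotically spherically symmetric" as $\rho(X^{(n)})\to0$, which is weaker than convergence in distribution to a spherically symmetric limit. The second measure, suggested by (1), is the *defect*

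$$\delta_p(X)=\sup_{|u|=1}\|X-X_u\|_p .$$

It is nondecreasing in $p$ and at most $\|X\|_p$. It vanishes exactly when $X$ is spherically symmetric, which is essentially Eaton's characterization [6]. We need a quantitative form of this fact.

**Lemma 1.** *Suppose that $p\ge1$, $\|X\|_p<\infty$, and $v,w$ are unit vectors. Then*

*(i) $|Ee^{isv'X}-Ee^{isw'X}|\le\pi|s|\,\delta_1(X)$ for all real $s$;*

*(ii) $\big|\,\|v'X\|_p-\|w'X\|_p\big|\le\pi\,\delta_p(X)$;*

*(iii) if $\|X\|_2\le K$, then $\rho(X)\le C_{d,K}\,\delta_1(X)^{4/(3d+8)}$.*

*Proof.* Join $v$ to $w$ by a unit-speed great-circle arc $v(\theta)$ of length at most $\pi$. Let $u$ be its tangent at $\theta$, and put $m=E[u'X\mid\Pi X]$. Note that $v(\theta)'X$ is a function of $\Pi X$.

(i) The derivative of $Ee^{isv(\theta)'X}$ is $isE[m\,e^{isv(\theta)'X}]$, of modulus at most $|s|\delta_1(X)$.

(ii) The conditional Jensen inequality gives

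$$\|(v(\theta)+hu)'X\|_p\ge\|v(\theta)'X+hm\|_p\ge\|v(\theta)'X\|_p-|h|\,\delta_p(X).$$

Since $v(\theta+h)=v(\theta)+hu+O(h^2)$, the Lipschitz function $\|v(\theta)'X\|_p$ has derivative of modulus at most $\delta_p(X)$ almost everywhere.

(iii) We may assume $0<\delta_1\le1$. Let $\bar X$ be a uniformly random rotation of $X$, let $G$ be an independent standard Gaussian vector, and let $0<\sigma\le1$. Write $q$ for the difference of the densities of $X+\sigma G$ and $\bar X+\sigma G$. By (i) and Plancherel's theorem, $\|q\|_{L^2}\le C\delta_1\sigma^{-1-d/2}$. Use Cauchy–Schwarz on $|x|\le\sigma^{-1/2}$ and Chebyshev's inequality outside this ball to get

$$\rho(X)\le2\sigma\sqrt d+\|q\|_{L^1}\le C\big(\sigma+\delta_1\sigma^{-1-3d/4}\big).$$

Now take $\sigma=\delta_1^{4/(3d+8)}$. □

If $\|X\|_2<\infty$, choose each direction so that it realizes at least half of the current defect $\delta_2$. Then (1) gives

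$$\sum_{n\ge0}\delta_2(X^{(n)})^2\le4\|X\|_2^2, \tag{2}$$

and so $\rho(X^{(n)})\to0$. A distribution that defeats every sequence must therefore have infinite variance.

### 2.2. Stable laws in the plane

The example rests on a classical fact: regression is linear for bivariate symmetric stable laws (Kanter [7]; see also [10] and [12, Chapter 4]). We include the short argument.

**Theorem 1.** *Suppose that $1<\alpha<2$ and that $X=(Z_1,Z_2)'$ has independent coordinates with characteristic function $e^{-|s|^\alpha}$, so that $\|X\|_p<\infty$ for all $p<\alpha$. Then, for every $n\ge0$ and all directions $u_1,\dots,u_n$,*

*(i) $X^{(n)}=AX$ almost surely, for a nonrandom matrix $A$ of determinant one;*

*(ii) $\rho(X^{(n)})\ge(2-\alpha)/22$;*

*(iii) $\delta_p(X^{(n)})\ge\dfrac{2-\alpha}{16\pi}\,\|X\|_p$ for $1\le p<\alpha$.*

*Proof.* Write $|\cdot|_\alpha$ for the $\ell_\alpha$ norm on $\mathbb R^2$.

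(i) Let $Y=AX$ with $\det A=1$. Its characteristic function is $e^{-\psi}$, where $\psi(\xi)=|A'\xi|_\alpha^\alpha$ is $C^1$, even, and homogeneous of degree $\alpha$. Let $u,v$ be orthonormal. Since $v'\nabla\psi(v)=\alpha\psi(v)>0$, there is a real $c$ with $(u-cv)'\nabla\psi(v)=0$. For every real $s$, the vector $\nabla\psi(sv)$ is a multiple of $\nabla\psi(v)$. Differentiating the characteristic function at $sv$ in the direction $u-cv$ thus gives

$$E\big[(u-cv)'Y\,e^{isv'Y}\big]=0\qquad(s\in\mathbb R).$$

By uniqueness of Fourier transforms, $E[u'Y\mid v'Y]=c\,v'Y$. Hence $Y_u=(I-cuv')Y$, and $\det(I-cuv')=1$. Induction proves (i).

(ii) Let $M$ and $L$ be the maximum and minimum of $|A'\xi|_\alpha$ on the unit circle, attained at $v$ and $w$ respectively. We have $M\ge1$, because $|\cdot|_\alpha\ge|\cdot|$ and $\det A=1$.

Choose $a,b$ with $A'a=(1,0)'$ and $A'b=(0,1)'$. Then $|a|,|b|\le1/L$ and $|a\pm b|\ge2^{1/\alpha}/M$. The parallelogram law yields

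$$L/M\le2^{-(2-\alpha)/(2\alpha)}.$$

Since $2^{-x}\le1-x/2$ on $[0,1]$, it follows that

$$(L/M)^\alpha\le1-\frac{2-\alpha}4,\qquad M-L\ge\frac{2-\alpha}8. \tag{3}$$

The function $\phi(x)=\frac12[\cos(w'x/M)-\cos(v'x/M)]$ is 1-Lipschitz and bounded by one. It has mean zero under every spherically symmetric distribution, whereas

$$E\phi(AX)=\tfrac12\big(e^{-(L/M)^\alpha}-e^{-1}\big)\ge\frac{2-\alpha}{8e}\ge\frac{2-\alpha}{22}.$$

(iii) The variables $v'AX$ and $w'AX$ are distributed as $MZ_1$ and $LZ_1$. Lemma 1(ii) gives $\pi\delta_p(AX)\ge(M-L)\|Z_1\|_p$. Now use (3) and $\|X\|_p\le2\|Z_1\|_p$. □

Thus Conjecture 1 fails, even along subsequences, for a distribution with a smooth, bounded density. As in the Gaussian case, the iterates stay in a single linear orbit, but this orbit contains no spherically symmetric law. Triangles under planar shaking behave similarly; see [8].

## 3. The best possible rate for the defect

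### 3.1. Densities fixed by most directions

It is convenient to allow arbitrary finite mass. Let $\mathcal F$ be the class of $f\ge0$ with $\int(1+|x|)f<\infty$. Given $u$, write $x=y+tu$ with $y\perp u$, and put

$$m_{f,u}(y)=\frac{\int tf(y+tu)\,dt}{\int f(y+tu)\,dt},\qquad S_uf(x)=f\big(x+m_{f,u}(y)u\big),$$

with $m_{f,u}=0$ where the quotient is undefined. If $f$ is the density of $X$, then $S_uf$ is that of $X_u$. Set

$$\delta_p(f)=\sup_u\Big(\int|m_{f,u}(y)|^pf(x)\,dx\Big)^{1/p}.$$

The rescaling

$$f(x)\ \longmapsto\ w^{-1}R^df(Rx)\qquad(w,R>0) \tag{4}$$

commutes with every $S_u$. It divides both $\delta_p(f)^p$ and $\int|x|^pf$ by $wR^p$.

Our building blocks are modeled on the functions with vanishing projections that are familiar in tomography [13]. Fix a radial Schwartz probability density $g$ whose Fourier transform is supported in the unit ball. One is obtained by squaring and normalizing the inverse transform of a smooth radial bump supported in $|\xi|\le1/2$. For $j=1,2,\dots$, define the probability densities

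$$h_j(x)=g(x)(1+\sin\zeta_j'x),\qquad \zeta_j=(2j+3)^{d-1}(1,j,\dots,j^{d-1})'.$$

**Lemma 2.** *(i) If $|\zeta_j'u|\ge1$, then $S_uh_j=h_j$. (ii) For each unit vector $u$, at most $d-1$ indices $j$ have $|\zeta_j'u|<1$. (iii) There is $\kappa=\kappa(d)>0$ such that $\delta_1(h_j)\ge2\kappa$ for all $j$.*

*Proof.* (i) Since $g(y+tu)$ is even in $t$,

$$\int t\,h_j(y+tu)\,dt=\cos(\zeta_j'y)\,G_{\zeta_j'u}(y),\qquad G_\sigma(y)=\int t\,g(y+tu)\sin(\sigma t)\,dt.$$

The Fourier transform of $t\mapsto g(y+tu)$ is smooth and supported in $[-1,1]$. Hence $G_\sigma=0$ for $|\sigma|\ge1$.

(ii) Factor the polynomial $u'(1,s,\dots,s^{d-1})'$ as $a\prod_i(s-z_i)$, with at most $d-1$ complex roots. The absolute values of its coefficients sum to at least one, so $|a|\prod_i(1+|z_i|)\ge1$. All but at most $d-1$ indices $j$ satisfy $|j-z_i|\ge1/2$ for every $i$. For these indices,

$$1+|z_i|\le1+j+|j-z_i|\le(2j+3)|j-z_i|.$$

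Multiplying over $i$ gives $|\zeta_j'u|\ge1$.

(iii) Regarded as a radial function on $\mathbb R^{d-1}$, $G_\sigma$ does not depend on $u$. Fix a small $\sigma\in(0,1)$ with $G_\sigma(0)>0$. Choosing $u$ with $\zeta_j'u=\sigma$, we obtain

$$\delta_1(h_j)\ge\inf_{\lambda\ge0}\int_{\mathbb R^{d-1}}|G_\sigma(y)|\cos^2(\lambda y_1)\,dy.$$

The integral is positive and continuous in $\lambda$, and tends to $\frac12\int|G_\sigma|$ as $\lambda\to\infty$. So the infimum is positive. □

### 3.2. Separation of scales

We shall superpose the $h_j$ at very different scales. Because $S_u$ is nonlinear, we must show that the pieces hardly interact. Write $f_k\rightsquigarrow h$ if

$$\int_{|x|>r}|x|\,|f_k-h|\,dx\to0\quad\text{for every }r>0.$$

This allows an unbounded amount of mass to accumulate at the origin.

**Lemma 3.** *Suppose that $f_k,h\in\mathcal F$, $f_k\rightsquigarrow h$, and $u_k\to u$. Then (i) $S_{u_k}f_k\rightsquigarrow S_uh$, and (ii) $\liminf\delta_p(f_k)\ge\delta_p(h)$ for every $p\ge1$.*

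*Proof.* (i) If rotations $Q_k$ tend to the identity, then $f_k\rightsquigarrow h$ implies $f_k\circ Q_k\rightsquigarrow h$. Since $(S_{Qu}f)\circ Q=S_u(f\circ Q)$, we may assume $u_k=u$.

It suffices to prove the assertion along a further subsequence of any given subsequence. On each set $\{|y|>s\}$ with $s>0$, we have $f_k\to h$ in $L^1((1+|x|)dx)$. We may therefore assume that

$$\int(1+|t|)\,|f_k-h|(y+tu)\,dt\to0\quad\text{for almost every }y. \tag{5}$$

For any $f\in\mathcal F$, on almost every line,

$$\int|x|\,S_uf\,dt\le\int\big(|x|+|m_{f,u}|\big)f\,dt\le2\int|x|f\,dt. \tag{6}$$

Put $\eta_k(y)=\int|x|\,|S_uf_k-S_uh|\,dt$. If $h$ has positive mass on the line through $y$, then (5) gives $m_{f_k,u}(y)\to m_{h,u}(y)$, and $\eta_k(y)\to0$ by continuity of translations. If $h$ has no mass there, then $\eta_k(y)\to0$ by (5) and (6). Also $\eta_k\le2\int|x|(f_k+h)\,dt$, and this bound converges in $L^1(\{|y|>s\})$. The generalized dominated convergence theorem gives $\int_{|y|>s}\eta_k\to0$.

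It remains to treat the tube $|y|\le s$. Fix $r>0$ and take $s\le r/2$. At points of the tube with $|x|>r$, we have $|t|\ge|x|/2$, and hence $|x|\le4(|t|-r/4)_+$. The convex function $\chi(t)=(|t|-r/8)_+$ satisfies

$$(|t-m|-r/4)_+\le\chi(t)+\chi(m).$$

Jensen's inequality on each line now gives, for any $f\in\mathcal F$,

$$\int_{|y|\le s,\ |x|>r}|x|\,S_uf\ \le\ 8\int_{|y|\le s}\chi(t)f\ \le\ 8\int_{|y|\le s,\ |x|>r/8}|x|f.$$

Applying this to $f_k$ and to $h$, we find

$$\limsup_k\int_{|x|>r}|x|\,|S_uf_k-S_uh|\le16\int_{|y|\le s}|x|\,h.$$

The right side tends to zero with $s$.

(ii) Fix $u$ and pass to subsequences as in (5). Fatou's lemma in the variable $y$ gives $\liminf\int|m_{f_k,u}|^pf_k\ge\int|m_{h,u}|^ph$. Take the supremum over $u$. □

**Theorem 2.** *Suppose that $d\ge2$, $1<p\le2$, and $\varepsilon_0\ge\varepsilon_1\ge\dots>0$ with $\sum\varepsilon_n^p<\infty$. Then there is a random vector $X$ in $\mathbb R^d$, with bounded density and $\|X\|_p\le C_d(\sum\varepsilon_n^p)^{1/p}$, such that*

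$$\delta_p(X^{(n)})\ge\varepsilon_n\quad\text{for every }n\ge0\text{ and all directions }u_1,\dots,u_n.$$

For $p=2$, inequality (2) shows that no square-integrable $X$ has this property when $\sum\varepsilon_n^2=\infty$. So square summability exactly characterizes the possible nonincreasing lower bounds.

*Proof.* We first claim that for each $j$ there is $r_j>0$ with the following property. If $F\in\mathcal F$ and

$$\int_{|x|>r_j}|x|\,|F-h_j|\le r_j, \tag{7}$$

then $\delta_p(S_{u_n}\cdots S_{u_1}F)\ge\kappa$ whenever $0\le n\le j$ and $|\zeta_j'u_i|\ge1$ for all $i\le n$.

If not, there are counterexamples $F_k\rightsquigarrow h_j$. Along a subsequence, $n$ is constant and each of the $n$ directions converges. The limiting directions fix $h_j$, by Lemma 2(i). By Lemma 3, the lower limit of the defects is then at least $\delta_p(h_j)\ge2\kappa$. This contradiction proves the claim.

Now put $b_j=\varepsilon_{\lfloor(j-1)/d\rfloor}^p$. For scales $1=R_1<R_2<\cdots$ to be chosen, let

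$$f(x)=\sum_{j\ge1}w_jR_j^{-d}h_j(x/R_j),\qquad w_j=b_jR_j^{-p}.$$

This function is bounded, belongs to $\mathcal F$, and satisfies

$$\int|x|^pf=d\,\Big(\sum_n\varepsilon_n^p\Big)\int|x|^pg. \tag{8}$$

Viewed at the $j$th scale, it becomes $F_j(x)=w_j^{-1}R_j^df(R_jx)$. With $\Lambda=R_j/R_i$, we have

$$\int_{|x|>r_j}|x|\,|F_j-h_j|=\sum_{i\ne j}T_{ij},\qquad T_{ij}=\frac{b_i}{b_j}\,\Lambda^{p-1}\int_{|x|>r_j\Lambda}|x|\,h_i.$$

The term $T_{ij}$ tends to zero as $\Lambda\to0$, because $p>1$. It also tends to zero as $\Lambda\to\infty$, because $h_i\le2g$ decays rapidly. We can therefore choose the scales successively so that $T_{ij}\le2^{-i}r_j$ for all $i\ne j$; each choice involves finitely many conditions. Then every $F_j$ satisfies (7).

Let $u_1,\dots,u_n$ be arbitrary. There are $(d-1)n+1$ indices $j$ with $n<j\le dn+1$. By Lemma 2(ii), one of them has $|\zeta_j'u_i|\ge1$ for all $i\le n$. The claim and (4) give

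$$\delta_p(S_{u_n}\cdots S_{u_1}f)=b_j^{1/p}\,\delta_p(S_{u_n}\cdots S_{u_1}F_j)\ge\kappa\,\varepsilon_n.$$

Finally, apply (4) with $w=\int f$ and $R=w^{-1/p}$. This turns $f$ into a probability density without changing (8) or any of these defects. Dividing the corresponding random vector by $\kappa$ gives $X$. □

### 3.3. The exact order in the plane

We next show that the obstructions in Theorems 1 and 2 together give the correct order. This requires a substitute for (1) when $p<2$.

**Proposition 1.** *Suppose that $3/2\le p\le2$ and $\|X\|_p<\infty$. Then*

$$\|X\|_p^2-\|X_u\|_p^2\ \ge\ \tfrac12\|X-X_u\|_p^2-8(2-p)\,\|X-X_u\|_p\,\|X\|_p.$$

*Proof.* We use the uniform convexity inequality [1], valid for $1\le p\le2$:

$$\tfrac12\big(\|Y+Z\|_p^2+\|Y-Z\|_p^2\big)\ge\|Y\|_p^2+(p-1)\|Z\|_p^2.$$

It extends from scalar to vector variables on replacing $Y,Z$ by $G'Y,G'Z$, with $G$ an independent standard Gaussian vector. It shows that $\lambda\mapsto\|Y+\lambda Z\|_p^2-(p-1)\lambda^2\|Z\|_p^2$ is convex.

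Take $Y=X_u$ and $Z=mu$, where $m=E[u'X\mid\Pi X]$, and put $s=u'Y$. Comparing the value at $\lambda=1$ with the tangent at $\lambda=0$ gives

$$\|X\|_p^2\ge\|Y\|_p^2+\tfrac12\|m\|_p^2+2\|Y\|_p^{2-p}\,E\big[m\,s\,|Y|^{p-2}\big], \tag{9}$$

where $s|Y|^{p-2}$ is read as zero when $Y=0$.

For $\tau>0$, the bound $\log x\le x^{p-1}$ for $x\ge1$ yields

$$|\tau^{p-1}-\tau|\le(2-p)\,|\log\tau|\max(\tau^{p-1},\tau)\le(2-p)(1+\tau^p).$$

Let $W=E[\,|Y|^p\mid\Pi X]^{1/p}$. On $\{W=0\}$ we have $Y=0$. On $\{W>0\}$, put $\tau=|Y|/W$. Since $E[s\mid\Pi X]=0$ and $|s|\le|Y|$,

$$\begin{aligned}\big|E[s|Y|^{p-2}\mid\Pi X]\big|&=\big|E[s(|Y|^{p-2}-W^{p-2})\mid\Pi X]\big|\\&\le W^{p-1}E\big[\,|\tau^{p-1}-\tau|\mid\Pi X\big]\le2(2-p)W^{p-1}.\end{aligned}$$

By Hölder's inequality, the last term of (9) has modulus at most $4(2-p)\|m\|_p\|Y\|_p$. Since $\|Y\|_p\le2\|X\|_p$, the result follows. □

Define the worst-case defect after at most $N$ optimal steps in $\mathbb R^d$ by

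$$\Delta_d(p,N)=\sup_{\|X\|_p\le1}\ \inf_{0\le n\le N}\ \inf_{u_1,\dots,u_n}\delta_p(X^{(n)}).$$

**Theorem 3.** *Suppose that $1\le p\le2$ and $N\ge1$. Then*

*(i) $\Delta_d(p,N)\le32(2-p)+2N^{-1/2}$ for every $d\ge2$;*

*(ii) $\Delta_2(p,N)\ge c\,\big((2-p)+N^{-1/2}\big)$, with $c>0$ an absolute constant;*

*(iii) $\Delta_d(2,N)\ge c_dN^{-1/2}$ for every $d\ge2$, with $c_d>0$.*

*Proof.* (i) For $p<3/2$ this follows from $\delta_p(X)\le\|X\|_p$. Let $p\ge3/2$, and suppose that the bound fails for some $X$. We can then take $N$ successive steps, each with displacement $\|m\|_p>32(2-p)+2N^{-1/2}$. By Proposition 1 and induction, the norm remains at most one, and its square drops at each step by at least $\frac14\|m\|_p^2>1/N$. This is impossible.

(iii) Apply Theorem 2 with $\varepsilon_n=\min(1,2^{N-n})$, for which $\sum\varepsilon_n^p\le3N$. After normalization we obtain

$$\Delta_d(p,N)\ge c_dN^{-1/p}\qquad(1<p\le2). \tag{10}$$

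(ii) For $p<2$, Theorem 1(iii) with $\alpha=1+p/2$ gives $\Delta_2(p,N)\ge(2-p)/(32\pi)$. This suffices when $2-p\ge\frac12N^{-1/2}$. Otherwise $p>3/2$ and

$$N^{-1/p}=N^{-1/2}\exp\Big(-\frac{2-p}{2p}\log N\Big)\ge e^{-1}N^{-1/2},$$

so (10) suffices. □

The upper bound also rules out a permanent defect slightly beyond finite variance.

**Corollary 1.** *Suppose that $E[\,|X|^2/\log^2(e+|X|)\,]<\infty$. Then $X$ has iterates with arbitrarily small defect $\delta_1$.*

*Proof.* Put $p=2-\eta$ with $0<\eta<1$. For $r\ge e$ we have $\eta^2r^{-\eta}\le1/\log^2r$. Dominated convergence gives $\eta^2E|X|^p\to0$ as $\eta\to0$. Since $\eta^{-\eta}\to1$, it follows that $\eta\|X\|_p\to0$. By Theorem 3(i) with $N$ large, some iterate has $\delta_1\le\delta_p\le33\eta\|X\|_p$. □

## 4. Slow symmetrization near the Gaussian

The preceding examples use heavy tails or many scales. Polynomial slowness needs neither. It occurs for small smooth perturbations of the standard Gaussian density, in contrast with Klartag's polylogarithmic bound for convex bodies.

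**Theorem 4.** *Suppose that $d\ge2$ and $N\ge1$. Then there is a random vector $X$ in $\mathbb R^d$, depending on $N$, with $E|X|^2\le2d$ and a smooth density $e^{-H}$ satisfying $\frac12I\le\nabla^2H\le\frac32I$, such that for every $n\le N$ and all directions,*

*(i) $\rho(X^{(n)})\ge c_dN^{-7/6}$, and*

*(ii) the law of $X^{(n)}$ has total variation distance at least $c_dN^{-5/6}$ from every spherically symmetric law.*

*Proof.* Constants in this proof depend only on $d$. Let $k=KN^{1/3}$, with $K$ large and fixed last. Put $a=k^{-5/2}$, $z=1+ik$, and

$$\phi(x)=x_1\operatorname{Re}e^{-z|x|^2/2},\qquad H(x)=\tfrac12|x|^2+a\phi(x)+\text{const}.$$

Then $|\phi|\le1$, $|\nabla\phi|\le Ck$ and $\|\nabla^2\phi\|\le Ck^2$. For large $K$ we have $\|a\nabla^2\phi\|\le\frac12$ and $E|X|^2\le e^{2a}d\le2d$.

The function $\phi$ is odd, so it has mean zero under every spherically symmetric law. If $G$ is a standard Gaussian vector, then

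$$E\phi(X)=-aE\phi(G)^2+O(a^2),\qquad E\phi(G)^2=\tfrac12\big(3^{-1-d/2}+\operatorname{Re}\,(3+2ik)^{-1-d/2}\big).$$

Hence, for large $K$,

$$|E\phi(X)|\ge2ca \tag{11}$$

with $c>0$ independent of $K$. We show that $N$ steps cannot remove more than half of this amount.

*The initial regressions are small.* On a line $y+tu$, with $T$ standard normal,

$$\big|E[T\phi(y+Tu)]\big|\le\big|e^{-z|y|^2/2}(1+z)^{-3/2}\big|\le k^{-3/2}.$$

The barycenter of the initial density on this line therefore satisfies

$$|m_0(y)|=\frac{|E[Te^{-a\phi(y+Tu)}]|}{E[e^{-a\phi(y+Tu)}]}\le C(ak^{-3/2}+a^2)\le Cak^{-3/2},$$

uniformly in $u$ and $y$. Integration by parts along the line gives $E[\partial_uH(X)\mid\Pi X=y]=0$, that is,

$$b_0(y):=aE[\partial_u\phi(X)\mid\Pi X=y]=-m_0(y). \tag{12}$$

*The iterates stay close to the initial law.* Let $f_n$ be the density of $X^{(n)}$. Each symmetrization is a bijection preserving Lebesgue measure, so $\int f_n\log f_n$ does not depend on $n$. The second moments are bounded by (1). Thus the relative entropy of $f_n$ with respect to $f_0$ is finite and equals

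$$D_n=\int f_n\log(f_n/f_0)=EH(X^{(n)})-EH(X).$$

For $u=u_{n+1}$, put

$$m=E[u'X^{(n)}\mid\Pi X^{(n)}],\qquad b=aE[\partial_u\phi(X^{(n)})\mid\Pi X^{(n)}].$$

Apply (1) to the quadratic part of $H$ and Taylor's formula to $a\phi$. This gives

$$D_{n+1}-D_n\le-\tfrac12Em^2-E[mb]+\tfrac14Em^2\le Eb^2.$$

Let $P_y$ and $Q_y$ be the conditional densities of $f_n$ and $f_0$ on the line through $y$. Then $|b(y)-b_0(y)|\le Cak\|P_y-Q_y\|_{L^1}$. Pinsker's inequality states that $\|P_y-Q_y\|_{L^1}^2\le2\int P_y\log(P_y/Q_y)$. By the chain rule for relative entropy, the mean of the last integral at $y=\Pi X^{(n)}$ is at most $D_n$ (see [5] for both facts). Using (12) and $a^2k^2=k^{-3}$, we obtain

$$D_{n+1}-D_n\le Ca^2k^{-3}+Ca^2k^2D_n=Ck^{-3}(a^2+D_n).$$

Since $D_0=0$, it follows that $D_n\le(e^{C/K^3}-1)a^2$ for $n\le N$.

Fix $K$ so large that this bound is at most $c^2a^2/2$. Pinsker's inequality gives $\|f_n-f_0\|_{L^1}\le ca$, and then (11) gives $|E\phi(X^{(n)})|\ge ca$. Since $a$ has order $N^{-5/6}$, this proves (ii). The test function $\phi/(Ck)$ proves (i). □

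**Remarks**

(1) Theorem 3(i) and Lemma 1(iii) show that, whenever $E|X|^2\le2d$, at most $N$ steps achieve $\rho\le C_dN^{-2/(3d+8)}$. For log-concave laws with this normalization, the worst-case number of steps needed to reach $\rho\le\varepsilon$ thus lies, for small $\varepsilon$, between $c_d\varepsilon^{-6/7}$ and $C_d\varepsilon^{-(3d+8)/2}$. We do not claim that either exponent is sharp.

(2) The proof of Theorem 1 is planar, because regression of a stable vector on two or more coordinates is in general nonlinear [12, Chapter 4]. There is also a reason why higher dimensions might behave differently. Averaging over unit vectors $v$ gives

$$\int E\big[|X|^2;\ |v'X|\le K\big]\,dv\le C_dK\,E|X|.$$

So, for almost every $v$, an integrable $X$ has finite conditional variance given $v'X$. Identity (1) then applies within each hyperplane section to all directions $u\perp v$. In the plane this covers only one line direction, while for $d\ge3$ it covers a whole sphere of them. Whether this is enough to rescue Conjecture 1 for $d\ge3$ remains open.
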